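# How Much Can Semantic Correlations Increase the Storage Capacity of the Hopfield Model?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hopfield model, storage capacity, correlated patterns, hidden Markov chains, spectral shaping

**AMS Subject Classification:** 82C32 (Primary), 60G10, 60F10 (Secondary)

## Abstract

We consider the standard Hopfield model in which each of the $N$ neurons, independently of the others, reads its pattern bits from a stationary, unbiased, exponentially $\varphi$-mixing source. For independent bits, up to $N/(4\log N)$ patterns can all be stored as fixed points. We prove that no such source improves this number by more than a factor $\sqrt2$, and that some hidden Markov source does improve it.

The obstruction comes from the two ends of the pattern sequence. If a bounded number of patterns at each end is exempted, hidden Markov sources achieve any prescribed factor. With the same exemption, for every $\alpha$ there is a hidden Markov source for which $\alpha N$ patterns are surrounded by energy barriers. In all these examples the correlation between distinct patterns can be made arbitrarily small. The two-state Markov chain, for which Löwe stated an unbounded gain in fixed-point capacity, in fact gives a loss.

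## 1 Introduction

The Hopfield model [Ho82] stores patterns $\xi^1,\dots,\xi^M\in\{-1,+1\}^N$ in the Hamiltonian

$$H_N(\sigma)=-\frac1{2N}\sum_{\mu=1}^M\Big(\sum_{i=1}^N\xi_i^\mu\sigma_i\Big)^2. \tag{1}$$

Suppose first that the bits $\xi_i^\mu$ are independent and unbiased, and write $M=N/(\gamma\log N)$. With probability tending to one, a given pattern is a local minimum if $\gamma>2$, and all patterns are if $\gamma>4$. See McEliece et al. [MPRV87] and, for converse bounds, Bovier [B99]. If one only asks for an energy barrier around each pattern, then $M=\alpha N$ is possible for small $\alpha$, as Newman [N88] proved. The predicted limit for retrieval with small errors is $\alpha\approx0.14$ [AGS87].

Löwe [L98] studied *semantically* correlated patterns, which are dependent in $\mu$ and independent in $i$, as a simple model of a film. He asked whether such correlations help or harm the memory. His Theorem 2.1 states that, when each neuron follows a symmetric two-state Markov chain, the admissible $\gamma$ tends to zero as the correlation grows. His bounds for energy barriers deteriorate instead, and his Remark 4.2 suggests that the two notions of storage may really behave in opposite ways. He also proposes extending the theory to exponentially decaying correlations. (Our theorem and equation numbers for [L98] refer to its preprint version.)

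Other work treats correlations within a pattern [LV05], [DI22], noisy examples of independent archetypes [S26], or modified learning rules [FT90]. Networks with specially designed connections can have exponentially many stable states [CF17]. We know of no earlier bound that holds uniformly over stationary semantic correlations, and of no valid earlier example in which they increase the capacity of (1).

We keep the Hamiltonian (1), the independence of the neurons and stationarity, and ask what the best exponentially mixing source can achieve. The answer has three parts.

- If all patterns must be fixed points, the critical $\gamma$ is at least $2\sqrt2$ for every source. The unbounded gain stated in [L98] is therefore impossible.
- The critical $\gamma$ is smaller than $4$ for some hidden Markov source, so correlations can help.
- If boundedly many patterns at each end are exempted, the gain can be arbitrarily large, for both notions of storage.

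The examples do not come from repeating patterns, since their patterns are almost orthogonal. Instead, *every* realization of the source is uniformly close to an eigenvector of the source's own covariance operator, with an eigenvalue $G>1$. This multiplies the signal by $G$ and the noise only by $\sqrt G$.

Such a source needs a spectral density that is essentially $G$ on part of the circle and $0$ elsewhere. An exact spectral gap would force periodicity [BSW17]. The main work is thus to produce a narrow approximate gap whose worst-case error is smaller than its width, and then to amplify the resulting gain.

Section 2 gives the definitions and results. Section 3 contains moment estimates and the construction of the sources. Section 4 proves the theorems.

## 2 The Setup and the Main Results

A *source* is a stationary sequence $x=(x_k)_{k\in\mathbb Z}$ with values in $\{-1,+1\}$ and $Ex_0=0$ such that, for some $C<\infty$ and $0<\rho<1$,

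$$|P(B\mid x_k,\ k\le0)-P(B)|\le C\rho^n\quad\text{a.s., for all } n\ge1,\ B\in\sigma(x_k,\ k\ge n). \tag{2}$$

A *hidden Markov source* is a source which is a function of a stationary, irreducible, aperiodic Markov chain on a finite set. For such functions (2) is automatic.

Throughout, the sequences $(\xi_i^\mu)_\mu$, $i\in\mathbb N$, are independent copies of one source, which does not depend on $N$. We write $X_i=(\xi_i^1,\dots,\xi_i^M)$ and

$$S_{i\nu}=\sum_{j\ne i}\xi_i^\nu\xi_j^\nu\langle X_i,X_j\rangle .$$

The pattern $\xi^\nu$ is *stable*, that is, a fixed point of the gradient dynamics, if $S_{i\nu}>0$ for all $i\le N$. Our instability proofs produce a strictly negative $S_{i\nu}$, so the convention for ties is irrelevant.

Following [N88], we say that $\xi^\nu$ has a *$(\delta,\varepsilon)$-barrier* if $H_N(\sigma)\ge H_N(\xi^\nu)+\varepsilon N$ for every $\sigma$ at Hamming distance $\lfloor\delta N\rfloor$ from $\xi^\nu$.

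Let $c(k)=Ex_0x_k$, and put

$$\kappa=\sum_{k\in\mathbb Z}c(k)^2,\qquad s=\operatorname{ess\,inf}\ x_0\sum_{k\in\mathbb Z}c(k)x_k,\qquad b=\inf_I\ \operatorname{ess\,inf}\ x_0\sum_{k\in I}c(k)x_k,$$

where $I$ runs through the half-lines of $\mathbb Z$ containing $0$. Here $\kappa$ measures the noise, $s$ is the weakest signal in the interior of the sequence, and $b$ is the weakest signal when the ends are included. With $t_+=\max(t,0)$ and $1/0=\infty$, define

$$\gamma_{\rm one}=\frac{2\kappa}{b_+^2},\qquad\gamma_{\rm in}=\frac{4\kappa}{s_+^2},\qquad\gamma_{\rm all}=\max(\gamma_{\rm one},\gamma_{\rm in}).$$

For independent bits these numbers are $2$, $4$ and $4$. The first theorem shows that they are the exact thresholds for every source.

**Theorem 2.1** *Fix a source and $\gamma>0$, and let $M=\lfloor N/(\gamma\log N)\rfloor$.*

1. *The quantity $\min_{\nu\le M}P(\xi^\nu\text{ is stable})$ tends to $1$ if $\gamma>\gamma_{\rm one}$, and to $0$ if $\gamma<\gamma_{\rm one}$.*
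2. *If $\gamma>\gamma_{\rm in}$, there is a constant $R$ such that, with probability tending to $1$, all $\xi^\nu$ with $R<\nu\le M-R$ are stable. If $\gamma<\gamma_{\rm in}$, then with probability tending to $1$ some $\xi^\nu$ with $M/3\le\nu\le2M/3$ is unstable.*
3. *The probability that all patterns are stable tends to $1$ if $\gamma>\gamma_{\rm all}$, and to $0$ if $\gamma<\gamma_{\rm all}$.*

*The instability statements hold for every sequence $M(N)\ge\lfloor N/(\gamma\log N)\rfloor$.*

Our main results concern the range of these thresholds. The following bounds hold for all sources.

**Theorem 2.2** *Every source satisfies*

$$\gamma_{\rm one}\ge2\kappa,\qquad\gamma_{\rm in}\ge\frac4\kappa,\qquad\gamma_{\rm all}\ge2\sqrt2 .$$

*In particular $\gamma_{\rm one}\ge2$, with equality if and only if $c(k)=0$ for all $k\neq0$.*

So correlations never improve the constant for the worst single pattern. They can improve the constant for simultaneous storage.

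**Theorem 2.3** *For every $\eta>0$ there is a hidden Markov source with $|c(k)|\le\eta$ for all $k\ne0$ and $\gamma_{\rm all}<4$.*

For the interior patterns, the bound of Theorem 2.2 is asymptotically attained at every value of $\kappa$.

**Theorem 2.4** *For every $G\ge1$ and $\eta>0$ there is a hidden Markov source with $|c(k)|\le\eta$ for all $k\ne0$ and*

$$|\kappa-G|\le\eta,\qquad|\gamma_{\rm in}-4/G|\le\eta .$$

The same construction gives arbitrarily large linear capacity.

**Theorem 2.5** *For all $\alpha,\eta>0$ there are a hidden Markov source with $|c(k)|\le\eta$ for all $k\ne0$, and constants $R$, $\varepsilon>0$ and $0<\delta<1/2$, with the following property. If $M(N)\le\alpha N$, then almost surely, for all large $N$, every $\xi^\nu$ with $R<\nu\le M-R$ has a $(\delta,\varepsilon)$-barrier.*

By Hoeffding's inequality, all overlaps $N^{-1}\langle\xi^\mu,\xi^\nu\rangle$ with $\mu\ne\nu$ in these examples have modulus at most $2\eta$, with probability tending to one.

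**Remark 2.6** Suppose that every finite word has positive probability. Then $s=b=1-\sum_{k\ne0}|c(k)|$, so any nonzero correlation strictly increases all three thresholds. A gain in fixed-point capacity therefore requires forbidden words.

For the chain of [L98], with holding probability $p$ and $r=|2p-1|$, we obtain

$$\gamma_{\rm all}=\frac{4(1-r)(1+r^2)}{(1+r)(1-3r)_+^2}.$$

Theorem 2.1 of [L98] states that $\gamma>4(1-r^4)$ suffices, and this fails for every $p\ne1/2$. The difficulty lies in equation (21) there. It treats the summands belonging to different $j$ as independent, although they all contain the sequence $(\xi_i^\mu)_\mu$.

## 3 Preliminaries

We begin with two estimates for general sources. Let $X=(x_1,\dots,x_M)$ and let $\Gamma=(c(\mu-\nu))_{\mu,\nu\le M}$ be its covariance matrix. By (2), $c$ decays exponentially, and $\|\Gamma\|\le\|c\|_1$. Unmarked norms are Euclidean norms or the corresponding operator norms.

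**Lemma 3.1** *Every source has the following properties.*

1. *There is $K\ge1$ such that $Ee^{\langle v,X\rangle}\le e^{K\|v\|^2/2}$ for all $M$ and all $v\in\mathbb R^M$.*
2. *For each $\eta>0$, the probability that $|\langle X,\Gamma X\rangle-\kappa M|>\eta M$ is exponentially small in $M$.*
3. *Uniformly in $M$, in $\nu,\nu'\le M$ and in $v,v'\in\{-1,+1\}^M$,*
$$E\big[x_\nu x_{\nu'}\langle v,X\rangle\langle v',X\rangle\big]=c(\nu-\nu')\langle v,\Gamma v'\rangle+O(1).$$

**Proof:** Let $\mathcal F_m=\sigma(x_k,\ k\le m)$. Suppose that $y$ is adapted and that $|E(y_{m+n}\mid\mathcal F_m)|\le C'\rho^n$ for all $m$ and all $n\ge0$. The martingale increment of $\sum_lv_ly_l$ at time $m$ is bounded by $2C'\sum_{n\ge0}\rho^n|v_{m+n}|$. By Young's inequality, the squares of these bounds have sum $O(\|v\|^2)$. The Azuma–Hoeffding bound now gives part 1 with $y$ in place of $x$.

By (2), this applies to $y=x$. It also applies to $y_l=x_lx_{l-k}-c(k)$ for each fixed $k\ge0$. Part 2 follows by truncating $\langle X,\Gamma X\rangle=\sum_kc(k)\sum_lx_lx_{l-k}$ at a large fixed $|k|$.

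For part 3, arrange $\nu,\nu',k,l$ in increasing order and apply (2) across the largest gap. If $\Delta$ is the diameter of the four indices, this gives

$$Ex_\nu x_{\nu'}x_kx_l=c(\nu-\nu')c(k-l)+c(\nu-k)c(\nu'-l)+c(\nu-l)c(\nu'-k)+O(\rho^{\Delta/3}).$$

Multiply by $v_kv'_l$ and sum over $k,l$. The last three terms contribute $O(1)$. □

**Lemma 3.2** *There is an absolute constant $C_0\ge1$ with the following property. If $P(|Z|>u)\le4e^{-u^2/(2w^2)}$ for all $u>0$, and $|t|w\le1/C_0$, then*

$$\Big|\log Ee^{tZ}-tEZ-\frac{t^2}2\operatorname{Var}Z\Big|\le C_0|t|^3w^3 .$$

**Proof:** The tail bound gives $E|Z|^k\le(Cw\sqrt k)^k$. Hence $Ee^{tZ}=1+tEZ+\frac12t^2EZ^2+O(|t|^3w^3)$. Now expand the logarithm. □

We shall apply this to $Z=x_\nu\langle v,X\rangle$, for which

$$EZ=(\Gamma v)_\nu,\qquad EZ^2=\langle v,\Gamma v\rangle,\qquad w=\sqrt K\,\|v\|. \tag{3}$$

For the sum of two such variables we may take the sum of the two values of $w$.

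The rest of this section constructs the sources. A *word of length $n$* is a sequence on $\mathbb Z$ which is $\pm1$ on $n$ consecutive sites and $0$ elsewhere. A random word $U$ is *symmetric* if $U$ and $-U$ have the same law. Its *autocorrelation* is $n^{-1}E[U*\widetilde U]$, where $\widetilde U_k=U_{-k}$.

For a sequence $h$ we write $\hat h(\omega)=\sum_kh_ke^{ik\omega}$, $(\nabla h)_k=h_k-h_{k-1}$ and $h_I=h\mathbf 1_I$. Integrals over the circle are normalized.

**Lemma 3.3** *Let $U_0,U_1$ be symmetric random words of lengths $n,n+1$, with autocorrelations $c_0,c_1$. Concatenate independent words, each distributed as $U_0$ or $U_1$ with probability $1/2$, and let $x$ be the stationary version of the resulting sequence. Then $x$ is a hidden Markov source with*

$$c=\frac{nc_0+(n+1)c_1}{2n+1},$$

*and Lemma 3.1, part 1, holds with $K=n+1$. Moreover, if $h$ is supported in $[-n,n]$ and $\|h*U\|_\infty\le\theta$ for every possible word $U$, then $\|h*x\|_\infty\le3\theta$.*

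**Proof:** The current word and the position in it form a finite irreducible Markov chain. It is aperiodic because $n$ and $n+1$ are coprime.

Condition on the locations of the words and on each word up to sign. The signs are then independent and uniform. Hence $Ex_0=0$, and only pairs of sites in the same word contribute to $c$. This gives the formula for $c$.

The value of $K$ follows from $\cosh t\le e^{t^2/2}$ and the Cauchy–Schwarz inequality on each word. Finally, an interval $[k-n,k+n]$ meets at most three words. □

The next lemma is the central step. What matters is that its error $\zeta$ is of smaller order than its gain $\lambda-1$.

**Lemma 3.4** *Let $\beta>0$ be sufficiently small, and put $\lambda=1/(1-\beta)$ and $\zeta=\beta^{7/5}$. There are an integer $\ell\ge2$ and symmetric random words $u_0,u_1$ of lengths $\ell,\ell+1$ whose autocorrelations $c_0,c_1$ have the following properties. For $j\in\{0,1\}$ and every possible value $u$ of either word,*

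1. *$\|c_j*u-\lambda u\|_\infty\le\zeta$;*
2. *$\|(c_j)_I*u-u\|_\infty\le\beta^{2/5}$ for every half-line $I\ni0$;*
3. *$0\le\hat c_j\le\lambda+\zeta$, and $|c_j(k)|\le2\beta$ for $k\ne0$.*

**Proof:** Put

$$\Lambda=\log(1/\beta),\qquad\tau=\beta^{1/2}\Lambda^2,\qquad D=\lceil\beta^{-4}\rceil,\qquad T=D^4,\qquad\ell=T+D .$$

Implied constants do not depend on $\beta$. We call a quantity *negligible* if it is $O(\beta^m)$ for every $m$.

*Step 1: the target autocorrelation.* Define

$$g_k=\Big(1-\frac{|k|}D\Big)_+\frac{\sin\pi\beta k}{\pi k},\qquad g_0=\beta,\qquad c_*=\lambda(\mathbf 1_{\{0\}}-g).$$

Then $c_*(0)=1$. The function $\hat g$ is a Fejér mean of the indicator of $[-\pi\beta,\pi\beta]$, so $0\le\hat g\le1$ and $\int\hat g=\beta$.

The function $\sin(\pi\beta t)/(\pi t)$ is $O(\beta/(1+\beta|t|))$, and its derivative is $O(\beta^2/(1+\beta|t|))$. Therefore

$$\|g\|_\infty\le\beta,\quad\|g\|^2\le\beta,\quad\|g\|_1=O(\Lambda),\quad\|\nabla g\|_1=O(\beta\Lambda),\quad\|\nabla g\|=O(\beta^{3/2}). \tag{4}$$

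By Parseval's identity,

$$\int\hat g(1-\hat g)=\beta-\|g\|^2\le\sum_{k\ne0}\frac{\min(1,2|k|/D)}{\pi^2k^2}=O(\beta^4\Lambda). \tag{5}$$

The Fejér kernel is at least $D^{-1}\sin^2(D\omega/2)$, so $1-\hat g\ge(1/2-\beta)/D\ge1/(4D)$. By convexity, $-\log(1-\hat g)\le2\hat g\log(4D)$. Hence

$$\sigma^2:=\exp\int\log\hat c_*\ \ge\ 1-O(\beta\Lambda).$$

We use the Fejér–Riesz theorem [GS58]. It says that a strictly positive, even trigonometric polynomial $f$ of degree less than $D$ equals $\exp(\int\log f)\,|\hat a|^2$ for a real sequence $a=(a_0,\dots,a_{D-1})$ with $a_0=1$. For $f=\hat c_*$ we obtain

$$a*\tilde a=\sigma^{-2}c_*,\qquad\sum_{k\ge1}a_k^2=\sigma^{-2}-1=O(\beta\Lambda),\qquad|\hat a|^2\le2. \tag{6}$$

*Step 2: the main part of the word.* We bias each new sign by a linear prediction from the past, a device used by Boufounos [Bo07] to generate binary processes with given spectra.

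Set $e_l=0$ for $l\notin[1,T]$, and write $p_l=\sum_{k\ge1}a_ke_{l-k}$. Define $e_1,\dots,e_T$ successively as follows. If $|p_l|\le1$, draw a sign with conditional mean $p_l$, and let $e_l$ be this sign minus $p_l$. Otherwise let $e_l=0$. Put $w=a*e=p+e$. This sequence is supported in $[1,\ell]$.

The $e_l$ are martingale differences with $|e_l|\le2$ and $Ee_l^2\le1$. Their orthogonality and (6) give

$$E[w*\tilde w]=(E\|w\|^2)\,c_*,\qquad E\langle v,w\rangle^2\le2\|v\|^2\quad\text{for every fixed } v. \tag{7}$$

By (4)–(6) we have $\|g*a\|^2=O(\beta^4\Lambda)$ and $\|g_I*a\|^2\le2\beta$. Let $\Omega_1$ be the event that

$$\|p\|_\infty\le\tau,\qquad\|g*w\|_\infty\le\beta^{3/2},\qquad\|g_I*w\|_\infty\le\tau\ \text{ for all half-lines } I. \tag{8}$$

The number of distinct conditions in (8) is polynomial in $1/\beta$. Azuma's inequality, $P(|\langle v,e\rangle|>t)\le2e^{-t^2/(8\|v\|^2)}$, thus shows that $P(\Omega_1^c)$ is negligible.

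On $\Omega_1$ the sequence $w$ is $\pm1$ on $[1,T]$, and has modulus at most $\tau$ afterwards.

*Step 3: ending the word.* Simply deleting the tail of $w$ could destroy the second bound in (8). We replace the tail by signs whose partial sums follow those of $w$. This is a randomized form of sigma-delta quantization (compare [DD03]).

Fix $i\in\{0,1\}$, put $n=D+i$, and condition on a realization in $\Omega_1$. Choose $\theta\in[-1,1]$ such that the numbers

$$Q_m=\sum_{k=1}^m\Big(w_{T+k}+\frac\theta n\Big),\qquad0\le m\le n,$$

satisfy $Q_n\in n+2\mathbb Z$. Their increments have modulus at most $2\tau$.

Divide $\{1,\dots,n\}$ into consecutive blocks of lengths $4$ or $5$. At the right endpoint $m$ of each block, round $Q_m$ to a neighbouring point $Y_m$ of $m+2\mathbb Z$. Do this independently and with $EY_m=Q_m$. Put $Y_0=0$, and note that $Y_n=Q_n$.

The increment of $Y$ across a block has the parity of the block length, and its modulus is less than $4+10\tau<5$. It can therefore be written as a sum of signs, one for each site of the block. Arrange these signs in uniformly random order, independently in each block. This defines signs $y_1,\dots,y_n$, and we extend $Y$ as their partial sums.

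Let $W_m=Y_m-Q_m$ for $1\le m\le n$, and $W_m=0$ otherwise. Then $|W_m|\le8$. Since $EY_m$ interpolates $Q$ linearly between block endpoints, $|EW_m|\le20\tau$. The restrictions of $W$ to the even-numbered blocks are independent, and so are those to the odd-numbered blocks. Hoeffding's inequality therefore gives

$$\|\nabla g*W\|_\infty\le20\tau\|\nabla g\|_1+\Lambda\|\nabla g\|=O(\beta^{3/2}\Lambda^3) \tag{9}$$

outside an event of negligible probability. Let $\Omega$ be the part of $\Omega_1$ on which (9) holds.

On $\Omega_1$ let $u=(w_1,\dots,w_T,y_1,\dots,y_n)$, a word of length $\ell+i$, and put $r=u-w$. Up to a shift by $T$, and because $W_n=0$,

$$r=\nabla W+\frac\theta n\mathbf 1_{[1,n]}.$$

We have $g*\nabla W=\nabla g*W$ and $\|\nabla(g_I)\|_1\le\|\nabla g\|_1+\beta$. Thus (4), (8) and (9) show that on $\Omega$

$$\|g*u\|_\infty=O(\beta^{3/2}\Lambda^3),\qquad\|g_I*u\|_\infty\le\tau+O(\beta\Lambda). \tag{10}$$

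Let $u_i$ be the word $u$, conditioned on $\Omega$ and multiplied by an independent uniform sign.

*Step 4: the actual autocorrelation.* Put $r=0$ outside $\Omega_1$. Then $|r_l|\le2$, and $r$ is supported on $n$ fixed sites.

By (7), $|\langle v,E[r_lw]\rangle|\le3\|v\|$ for every $v$. Hence $\|E[r_lw]\|\le3$ and $\|E[r_lw]\|_1\le3\sqrt\ell$. It follows that

$$\|E[r*\tilde w]\|_1\le3n\sqrt\ell,\qquad\|r*\tilde r\|_1\le4n^2 .$$

The norms $\|w\|_1$ and $\|r\|_1$ are always bounded by a polynomial in $1/\beta$. Conditioning on $\Omega$ therefore changes $E[(w+r)*(\tilde w+\tilde r)]$ by a negligible amount in $\|\cdot\|_1$. For the same reason $E\|w\|^2=T+O(D)$. Dividing by $\ell+i$ and using (7), we get

$$\|c_i-c_*\|_1=O(D/\sqrt T)=O(\beta^4). \tag{11}$$

Finally, for a half-line $I\ni0$,

$$c_**u-\lambda u=-\lambda\,g*u,\qquad(c_*)_I*u-u=(\lambda-1)u-\lambda\,g_I*u .$$

Parts 1 and 2 now follow from (10) and (11). Part 3 follows from (11), the definition of $c_*$, and the fact that an autocorrelation has a nonnegative Fourier transform. □

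To amplify the gain we multiply words, as in the construction of generalized Morse sequences [K68]. We keep two consecutive lengths at every level, so that the final source is mixing. Sequences are identified with Laurent polynomials in $z$.

Put $L=2\ell+1$ and $n_d=(L^d-1)/2$. Let $\mathcal C_d$ be the convex hull of the products

$$c_{j_0}(z)\,c_{j_1}(z^L)\cdots c_{j_{d-1}}(z^{L^{d-1}}),\qquad j_0,\dots,j_{d-1}\in\{0,1\}.$$

The $c_j$ are supported in $[-\ell,\ell]$, and expansions in base $L$ with digits in $[-\ell,\ell]$ are unique. Hence every $c\in\mathcal C_d$ is supported in $[-n_d,n_d]$ and satisfies

$$|c(k)|\le2\beta\quad(k\ne0),\qquad0\le\hat c\le(\lambda+\zeta)^d. \tag{12}$$

**Lemma 3.5** *For every $d\ge1$ there are symmetric random words $U_{d,0},U_{d,1}$ of lengths $n_d,n_d+1$, with autocorrelations in $\mathcal C_d$, such that*

$$\|c*U-\lambda^dU\|_\infty\le(\lambda+4\zeta)^d-\lambda^d$$

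*for every $c\in\mathcal C_d$ and every possible value $U$ of either word.*

**Proof:** For $d=1$ take $u_0,u_1$. Let $d\ge2$ and $i\in\{0,1\}$. Take independent words $u,u',V,V'$ starting at site $0$, with the laws of $u_i$, $u_{1-i}$, $U_{d-1,1}$ and $U_{d-1,0}$ respectively. Define

$$U_{d,i}(z)=u(z)V(z^L)+z^{\ell+i}u'(z)V'(z^L).$$

The two summands occupy complementary sets of residues modulo $L$. Together they fill an interval of $Ln_{d-1}+\ell+i=n_d+i$ sites. So $U_{d,i}$ is a symmetric random word of the required length.

The mixed terms in its autocorrelation vanish because $Eu=0$. The other two terms are elements of $\mathcal C_d$, with weights

$$\frac{(\ell+i)(n_{d-1}+1)}{n_d+i}\qquad\text{and}\qquad\frac{(\ell+1-i)\,n_{d-1}}{n_d+i}.$$

These weights add up to one, so the autocorrelation lies in $\mathcal C_d$.

By convexity it suffices to prove the inequality for $c(z)=c_j(z)c'(z^L)$ with $c'\in\mathcal C_{d-1}$. Write $c_ju=\lambda u+f$ and $c'V=\lambda^{d-1}V+F$, and define $f',F'$ in the same way from $u',V'$. Then

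$$\begin{aligned}cU-\lambda^dU={}&\lambda\big[u(z)F(z^L)+z^{\ell+i}u'(z)F'(z^L)\big]\\&+f(z)\,(c'V)(z^L)+z^{\ell+i}f'(z)\,(c'V')(z^L).\end{aligned}$$

The two terms in brackets have disjoint supports. By induction, the first line has supremum norm at most $\lambda((\lambda+4\zeta)^{d-1}-\lambda^{d-1})$.

Each of $f,f'$ is bounded by $\zeta$ and supported on at most $3\ell+1\le2L$ consecutive sites. Each term of the second line is thus bounded by $2\zeta(\lambda+4\zeta)^{d-1}$. Adding the three bounds proves the claim. □

## 4 Proofs

For $X=(x_1,\dots,x_M)$ we call

$$m_\nu(X)=x_\nu(\Gamma X)_\nu=x_\nu\sum_{k=1-\nu}^{M-\nu}c(k)x_{\nu+k}$$

the *signal*. It is bounded by $\|c\|_1$. Given $X_i$, the summands of $S_{i\nu}$ are independent. By (3), they have mean $m_\nu(X_i)$ and second moment $\langle X_i,\Gamma X_i\rangle$.

**Proof of Theorem 2.1:** Part 3 follows from parts 1 and 2, since only $2R$ patterns lie outside $(R,M-R]$.

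*Stability.* Fix $\kappa'>\kappa$. By Lemma 3.1, with probability tending to one, $\langle X_i,\Gamma X_i\rangle\le\kappa'M$ for all $i\le N$.

Suppose that $X_i$ satisfies this bound and that $m_\nu(X_i)\ge h$ for a fixed $h>0$. The exponential Chebyshev inequality and Lemma 3.2, with $t=-h/(\kappa'M)$, give

$$P(S_{i\nu}\le0\mid X_i)\le\exp\Big(-\frac{(N-1)h^2}{2\kappa'M}+O(NM^{-3/2})\Big)=N^{-\gamma h^2/(2\kappa')+o(1)}. \tag{13}$$

Every $\nu$ is at distance at least $(M-1)/2$ from one end. Hence $m_\nu\ge b-o(1)$ almost surely, uniformly in $\nu$. For $R<\nu\le M-R$ we also have $m_\nu\ge s-\sum_{|k|>R}|c(k)|$.

Choose $\kappa'$ close to $\kappa$ and $h$ slightly below $b$ or $s$, respectively. Summing (13) over $i$, or over $i$ and $\nu$, proves the stability statements.

*Instability.* Put $(q,h)=(1,b_+)$ for part 1 and $(q,h)=(2,s_+)$ for part 2. The assumption is $\gamma h^2<2q\kappa$. We can therefore fix $\theta,\eta>0$ with

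$$\frac{\kappa\theta^2}2+\theta\eta<q,\qquad\kappa\theta-\eta>(h+\eta)\sqrt\gamma. \tag{14}$$

We first choose a set $\mathcal P$ of $N^{q-1-o(1)}$ indices such that $P(m_\nu(X)\le h+\eta)$ is bounded away from zero, uniformly in $\nu\in\mathcal P$ and in large $N$.

- For $q=1$, the definition of $b$ provides one such index at a fixed distance from an end.
- For $q=2$, take $\lfloor N/\log^4N\rfloor$ indices in $[M/3,2M/3]$ with mutual distances at least $\log^2N$.

Let $n=\lfloor N/\log^2N\rfloor$ and

$$\mathcal A=\{(i,\nu):\ i\le n,\ \nu\in\mathcal P,\ m_\nu(X_i)\le h+\eta\}.$$

For $a=(i,\nu)$ put $Z_{a,j}=\xi_i^\nu\xi_j^\nu\langle X_i,X_j\rangle$. With probability tending to one, $X_1,\dots,X_n$ have the following properties.

(a) $|\mathcal A|\ge N^{q-o(1)}$.

(b) $\langle X_i,\Gamma X_i\rangle=(\kappa+o(1))M$ uniformly in $i\le n$, and $|\langle X_i,\Gamma X_{i'}\rangle|\le M^{2/3}$ for distinct $i,i'\le n$.

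(c) $\sum_{j\le n,\,j\ne i}Z_{a,j}\le4\sqrt{NM}$ for all $a=(i,\nu)\in\mathcal A$.

Property (a) follows from Chebyshev's inequality and independence in $i$. Property (b) follows from parts 1 and 2 of Lemma 3.1. For (c), condition on $X_i$ and use Lemma 3.2 with $t=(nM)^{-1/2}$. The moment generating function of the sum is then $O(1)$, so each inequality in (c) fails with probability $O(N^{-4})$.

From now on we condition on $X_1,\dots,X_n$ satisfying (a)–(c), and use a truncated second moment argument. Put $B=\sqrt{NM\log N}$ and

$$Y_a=\frac{\log N}B\sum_{j>n}\big(Z_{a,j}-m_\nu(X_i)\big).$$

For fixed $u,u'$, Lemma 3.2 gives, uniformly in $a,a'\in\mathcal A$,

$$\log Ee^{uY_a+u'Y_{a'}}=\frac{(N-n)\log N}{2NM}\operatorname{Var}(uZ_{a,N}+u'Z_{a',N})+O\Big(\frac{\log^{3/2}N}{\sqrt N}\Big). \tag{15}$$

In particular $Ee^{uY_a}=N^{\kappa u^2/2+o(1)}$. Define

$$\Phi_a=\frac{e^{-\theta Y_a}}{Ee^{-\theta Y_a}},\qquad\mathcal E_a=\{|Y_a+\kappa\theta\log N|\le\eta\log N\}.$$

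Then $E[\Phi_ae^{u(Y_a+\kappa\theta\log N)}]=N^{\kappa u^2/2+o(1)}$. The exponential Chebyshev inequality with $u=\pm\eta/\kappa$ gives the first of the estimates

$$E[\Phi_a\mathbf 1_{\mathcal E_a}]=1-o(1),\qquad\Phi_a\mathbf 1_{\mathcal E_a}\le N^{\kappa\theta^2/2+\theta\eta+o(1)}. \tag{16}$$

The second follows from the definition of $\mathcal E_a$.

Now let $a=(i,\nu)$ and $a'=(i',\nu')$ be distinct. By Lemma 3.1, part 3,

$$|\operatorname{Cov}(Z_{a,N},Z_{a',N})|\le|c(\nu-\nu')|\,|\langle X_i,\Gamma X_{i'}\rangle|+O(1)=o(M/\log N).$$

Here we used (b) if $i\ne i'$, and $|\nu-\nu'|\ge\log^2N$ if $i=i'$. By (15), $E[\Phi_a\Phi_{a'}]=1+o(1)$ uniformly.

Let $\Psi=\sum_{a\in\mathcal A}\Phi_a\mathbf 1_{\mathcal E_a}$. By (16), $E\Psi=(1-o(1))|\mathcal A|$. By (14), (16) and (a),

$$E\Psi^2\le(1+o(1))|\mathcal A|^2+|\mathcal A|\,N^{\kappa\theta^2/2+\theta\eta+o(1)}=(1+o(1))|\mathcal A|^2 .$$

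Hence, with probability tending to one, some $\mathcal E_a$ occurs. For this $a=(i,\nu)$,

$$S_{i\nu}\le4\sqrt{NM}+N(h+\eta)-(\kappa\theta-\eta)B .$$

Since $N\le(\sqrt\gamma+o(1))B$, the right side is negative for large $N$ by (14). Only the lower bound on $M$ was used in this part of the proof. □

**Proof of Theorem 2.2:** The expectation of $x_0\sum_kc(k)x_k$ is $\kappa$. Hence $s\le\kappa$ and $\gamma_{\rm in}\ge4/\kappa$.

Next we show that $b\le1$. We use the classical observation, going back to Szegő, that exact prediction from a finite window forces periodicity (see [BSW17]).

Suppose that $b>1$. Then $x_0\sum_{k\ge1}c(k)x_k\ge b-1$ almost surely. Choose $R$ with $\sum_{k>R}|c(k)|<b-1$. It follows that

$$x_0=\operatorname{sgn}\sum_{k=1}^Rc(k)x_k\quad\text{almost surely.}$$

By stationarity, there is a map $\psi$ of $\{-1,+1\}^R$ into itself which almost surely sends every window $(x_{m+1},\dots,x_{m+R})$ to the preceding window.

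Every window is then in the image of the $2^R$-th iterate of $\psi$, and so lies on a cycle of $\psi$. Thus $x$ has period $Q=(2^R)!$. This gives $c(mQ)=1$ for all $m$, contradicting (2).

Therefore $\gamma_{\rm one}\ge2\kappa$ and

$$\gamma_{\rm all}\ge\max(2\kappa,4/\kappa)\ge2\sqrt2 .$$

Finally, $\kappa\ge1$, with equality exactly when $c(k)=0$ for all $k\ne0$. In that case $b=1$. □

**Proof of Theorem 2.3:** Apply Lemma 3.3 to the words of Lemma 3.4. The correlation $c$ of the resulting source is a convex combination of $c_0$ and $c_1$. Hence $|c(k)|\le2\beta$ for $k\ne0$, and almost surely

$$\|c*x-\lambda x\|_\infty\le3\zeta,\qquad\|c_I*x-x\|_\infty\le3\beta^{2/5}$$

for all half-lines $I\ni0$.

It follows that $s\ge\lambda-3\zeta$, that $\kappa=E[x_0(c*x)_0]\le\lambda+3\zeta$, and that $b\ge1-3\beta^{2/5}$. Since $\zeta=o(\beta)$, we obtain, as $\beta\to0$,

$$\gamma_{\rm in}\le4(1-\beta+o(\beta)),\qquad\gamma_{\rm one}\le2+o(1).$$

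Any sufficiently small $\beta$ proves the theorem. □

**Proof of Theorem 2.4:** Let $1\le d\le\beta^{-6/5}$, so that $d\zeta\le\beta^{1/5}$. Apply Lemma 3.3 to $U_{d,0}$ and $U_{d,1}$. The resulting source has $c\in\mathcal C_d$. By Lemma 3.5, almost surely

$$x_k(c*x)_k=\lambda^d\big(1+O(\beta^{1/5})\big)\quad\text{for all } k, \tag{17}$$

with an absolute implied constant. Hence both $s$ and $\kappa$ equal $\lambda^d(1+O(\beta^{1/5}))$.

Choose $d=\max(1,\lceil\log G/\log\lambda\rceil)$. For small $\beta$ this is at most $\beta^{-6/5}$, and $\lambda^d\to G$ as $\beta\to0$. Together with (12), this proves the theorem. □

**Proof of Theorem 2.5:** We use the preceding source with $d=\lfloor\beta^{-6/5}\rfloor$. Put $G=\lambda^d$, $R=n_d$ and $K=n_d+1$, so that $1\le G\le K$. For small $\beta$, (12) and (17) give

$$\|\Gamma\|\le2G,\qquad G/2\le m_\nu(X)\le2G\quad(R<\nu\le M-R). \tag{18}$$

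With a sufficiently small absolute constant $\delta_0$, set

$$\delta=\delta_0K^{-6},\qquad\alpha_0=\frac G{512\log(e/\delta)}.$$

We have $G\ge e^{\beta d}$ and $\log K=O(d\log(1/\beta))$. Thus $\alpha_0\to\infty$ as $\beta\to0$. Fix $\beta\le\eta/2$ so small that $\alpha_0\ge\max(\alpha,1)$, and put $M_0=\alpha_0N$ and $n=\lfloor\delta N\rfloor$.

As in [N88], we take a union bound over the Hamming sphere. Fix $\nu\in(R,M-R]$ and a set $J$ of $n$ neurons. Write $Y_j=\xi_j^\nu X_j$ and $V=\sum_{j\in J}Y_j$. By (1), flipping $\xi^\nu$ on $J$ changes the energy by

$$\frac2N\sum_{j\notin J}\langle V,Y_j\rangle. \tag{19}$$

If $\|v\|^2\le2nM_0$ and $|\theta|\le\delta^{-1/4}$, then

$$\log E\exp\frac{\theta\langle v,Y_j\rangle}{M_0}\le\frac{\theta(\Gamma v)_\nu+4G\theta^2n}{M_0}. \tag{20}$$

To see this, use Lemma 3.2 and (3) with $t=\theta/M_0$, for which $t^2\|v\|^2\le2\theta^2n/M_0\le2\delta^{1/2}$. The quadratic term is at most $Gt^2\|v\|^2$. The cubic error is at most $\sqrt2\,C_0K^{3/2}\delta^{1/4}t^2\|v\|^2$, which is at most $t^2\|v\|^2$ when $\delta_0$ is small.

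We first control $\|V\|$. Relabel so that $J=\{1,\dots,n\}$, and let $V_k=Y_1+\dots+Y_k$. Then

$$\|V_k\|^2=kM+2\sum_{l\le k}\langle V_{l-1},Y_l\rangle,\qquad(\Gamma V_k)_\nu=\sum_{l\le k}m_\nu(X_l)\in[Gk/2,\,2Gk].$$

Let $\Delta_l=\langle V_{l-1},Y_l\rangle$ if $\|V_k\|^2\le2nM_0$ for all $k<l$, and let $\Delta_l=0$ otherwise. If $\|V\|^2>2nM_0$, then $\sum_{l\le n}\Delta_l>nM_0/2$.

Take $\theta=\delta^{-1/4}$. By (20), the conditional expectation of $\exp(\theta\Delta_l/M_0)$ given $X_1,\dots,X_{l-1}$ has logarithm at most $6G\delta^{1/2}\le1$. Hence, for small $\delta_0$,

$$P(\|V\|^2>2nM_0)\le\exp\big(n-\tfrac12\delta^{-1/4}n\big)\le(\delta/e)^{2n}. \tag{21}$$

Now condition on $(X_j)_{j\in J}$ with $\|V\|^2\le2nM_0$. Apply (20) with $\theta=-1/16$, using $(\Gamma V)_\nu\ge Gn/2$. This gives

$$\begin{aligned}P\Big(\sum_{j\notin J}\langle V,Y_j\rangle\le\frac{GnN}{16}\ \Big|\ (X_j)_{j\in J}\Big)&\le\exp\Big(\frac{GnN}{256M_0}-\frac{Gn(N-n)}{64M_0}\Big)\\&\le\exp\Big(-\frac{Gn}{256\alpha_0}\Big)=(\delta/e)^{2n}.\end{aligned}$$

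Combine this with (21) and sum over $\nu$ and $J$. Outside an event of probability at most

$$2M\binom Nn(\delta/e)^{2n}\le2M\Big(\frac{eN}n\Big)^n(\delta/e)^{2n},$$

all the energy changes (19) are at least $Gn/8$. This probability is exponentially small in $N$. The Borel–Cantelli lemma proves the theorem with $\varepsilon=G\delta/10$. □

**Remark 4.1** No pattern has to be exempted if the film is a closed loop. For $M\ge n_d^2$, write $M=k_0n_d+k_1(n_d+1)$ with $k_0,k_1\ge0$. Independently for each neuron, place $k_0$ independent copies of $U_{d,0}$ and $k_1$ of $U_{d,1}$ around $\mathbb Z/M\mathbb Z$, and rotate uniformly.

The covariance matrix is then circulant with kernel in $\mathcal C_d$. The constant $K$ is unchanged, and (18) holds for every $\nu$. The proof of Theorem 2.5 therefore gives barriers around all patterns. Likewise (13), with $h=G/2$ and $\kappa'=2G$, shows that for $\gamma>32/G$ all patterns are stable with probability tending to one. The ceiling in Theorem 2.2 is thus caused by the existence of a first and a last pattern.

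We close with what remains open. Theorems 2.2 and 2.3 place the infimum of $\gamma_{\rm all}$ over all sources in $[2\sqrt2,4)$, but we have not determined it. We do not know whether the exemption of the end patterns is necessary in Theorem 2.5. Finally, our sources have very many hidden states and our barriers have a very small radius. It would be interesting to know how many states a given gain requires.
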